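# Finite sample complexity of exploration in every finite Partially Observable Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Learning theory; Partially Observable Markov Decision Processes

## Abstract

The sample complexity of exploration counts the timesteps, over an infinite run without resets, at which an agent is not near-optimal. We show that a single randomized agent has finite sample complexity in every finite Partially Observable Markov Decision Process (POMDP), with no observability, mixing or connectivity assumption. For a fixed discount factor and accuracy, the bound is polynomial in the numbers of hidden states, actions and observations. It is logarithmic in $1/p$, where $p$ is the smallest nonzero probability in the dynamics. It is exponential in the effective horizon, and the agent is not computationally efficient. Some dependence on $p$ is necessary: even with two hidden states, the worst-case sample complexity is $\Omega(\log\log(1/p))$. The upper bound rests on a new quantitative theorem about the stability of belief states.

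## 1. Introduction

Strehl and Littman [20] proved that Model-based Interval Estimation (MBIE) is near-optimal on all but a bounded number of timesteps in any finite MDP. They also introduced average loss, showed that bounded sample complexity implies small average loss, and asked for extensions to infinite state spaces.

A central example of an MDP with infinitely many states is the MDP of beliefs, or histories, of a POMDP. This paper determines when a guarantee of the same kind is available there. The guarantee should need no resets and no structural assumptions, and it should not grow with the length of the run.

### 1.1. General form of the difficulty

A belief is a ratio of polynomials in the model's probabilities, and their degree grows with time. A small error in those probabilities can therefore change the belief by a constant after an unusual sequence of observations. On an infinite run such sequences recur, so a fixed approximate model can be wrong infinitely often.

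Continued learning does not obviously help. Standard estimates give an error probability of roughly $1/t$ at time $t$, and the sum of these diverges. They yield $O(\log T)$ mistakes in $T$ steps. We ask whether the count can be made finite.

### 1.2. Partially Observable Markov Decision Processes

A POMDP has $n\ge2$ hidden states, a finite action set $A$, and a finite observation set $O$ with $|O|\ge2$. A *letter* is a pair $z=(a,o)$, and a *word* is a sequence of letters. The matrix entry $M_z(x,y)$ is the probability that action $a$ in state $x$ produces observation $o$ and next state $y$. Let $p$ be the smallest nonzero entry of these matrices, and let $d=n^2|A||O|$. The initial distribution is arbitrary.

The reward is a known function $r(a,o)\in[0,1]$. Any finite-valued reward signal can be included in the observation. The discount factor is $\gamma\in[0,1)$, and $B=1/(1-\gamma)$.

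After $t$ steps the history is $h_t=z_1\cdots z_t$ and the hidden state is $x_t$. We write $P(\cdot|h,a)$ for the true conditional law of the next observation. A *policy* maps histories to distributions over actions. It is *$\eta$-exploring* if it always gives every action probability at least $\eta$. Its discounted value from $h$ is $V^\pi(h)$, and $V^*(h)=\sup_\pi V^\pi(h)$. Thus $V^*$ is the value of an agent that knows the model and remembers everything.

For a word $w$, let $M_w$ be the product of the matrices of its letters, and let $\pi(w)$ be the product of the action probabilities along it. We identify a state with its indicator row vector. For a row vector $b$, put
$$b[w]=bM_w\mathbf 1,\qquad \langle b\rangle=b/\|b\|_1 .$$
From a distribution $\mu$, the word $w$ has probability $\pi(w)\mu[w]$ and leads to the belief $\langle\mu M_w\rangle$.

### 1.3. Overview of main results

Our main result (Theorem 1) gives an agent that knows neither $n$ nor $p$. With probability $1-\delta$, it is $\epsilon$-optimal on all but
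$$C(|A|,\gamma,\epsilon)\; n^6|O|^4\,\ln\frac{n|O|}{p\delta}$$
timesteps. The factor $C$ is exponential in the effective horizon.

The agent uses a forecaster that makes a bounded number of errors under any exploring policy (Theorem 2). As a consequence, one forecaster is almost surely consistent for all finite hidden Markov models (Corollary 1).

Two lower bounds explain the form of the result. No bound independent of $p$ exists, even with two states, two actions and two observations (Theorem 3). For small $\epsilon$ and $\delta$, no deterministic agent has a uniform bound even when $p\ge1/4$ (Theorem 4). This excludes every deterministic variant of Interval Estimation.

Small expected average loss can be reached in a time independent of $p$ (Proposition 2). The two metrics of [20] are therefore inequivalent for POMDPs.

### 1.4. Related work

The closest result is that of Lattimore, Hutter and Sunehag [14]. They bound the sample complexity of exploration for finite classes of history-dependent environments, and for compact classes. Their approach needs approximations that hold uniformly over histories, which rounding a POMDP does not provide. Cohen, Catt and Hutter [6] obtain almost-sure asymptotic optimality for countable classes. Such results cover POMDPs with rational probabilities, but they pay for the precision of those probabilities. We allow arbitrary real probabilities.

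Even-Dar, Kakade and Mansour [7] study average reward in connected POMDPs without resets. Finite-sample results for episodic POMDPs use observability conditions [8,15], and finite-window methods assume filter stability [12].

For prediction, Sharan et al. [18] bound the time-averaged error in every hidden Markov model. Han, Jiang and Wu [9] show that the minimax prediction risk at time $t$ has order $(\log t)/t$. Neither bound gives finitely many errors. For general stationary ergodic processes, almost-sure consistency is impossible [17].

Beliefs need not forget their initial condition [10,5]. Proposition 1 identifies a part of the initial condition that is always forgotten, at an explicit rate. Its square-root potential was suggested by an argument of Benoist et al. [4] for quantum trajectories. The underlying picture of paths that split and merge comes from the theory of transition classes [1].

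We also use defensive forecasting [21] and an effective Łojasiewicz inequality in the spirit of Solernó [19]. Theorem 3 uses the tradeoff between detection delay and false alarms [16].

## 2. Performance metrics

We regard a learning algorithm $\mathcal A$ as a policy and apply the usual definitions to the MDP of histories.

**Definition 1** (see [11]). A timestep $t$ is a *mistake* if $V^{\mathcal A}(h_t)<V^*(h_t)-\epsilon$. The **sample complexity of exploration** is the number of mistakes on the whole infinite run.

**Definition 2** (see [20]). The **average loss** over $T$ steps is
$$\frac1T\sum_{t=0}^{T-1}\Big(V^*(h_t)-\sum_{i=t}^{T-1}\gamma^{i-t}r(z_{i+1})\Big).$$

**Definition 3.** A *forecaster* assigns a distribution $\hat P(\cdot|h,a)$ to every history and action. The pair $(h,a)$ is an **$\alpha$-error** if $\|\hat P(\cdot|h,a)-P(\cdot|h,a)\|_1>\alpha$.

Unlike the efficient PAC-MDP criterion of [20], these definitions place no limit on computation.

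## 3. Formal description of the algorithm

The algorithm combines countably many experts into a forecaster and plans with that forecaster. Whenever a choice is left open, it is made by a fixed rule.

### 3.1. The experts

An expert has a *type* $(n,q)$, where $n\ge2$ and $q=2^{-j}\le1/d$. The type determines the constants
$$m=n^2,\qquad k=2n^6q^{-2m},\qquad \rho=(10kn^2|O|)^{-n},\qquad \lambda=\frac{q^{2m}\rho^2}{8n},$$
$$N=n2^n,\qquad \kappa=\frac{q^N}{10N},\qquad t_0=nq^{-n-1},\qquad t_1=q^{-n^{cd^2}},$$
and the window length
$$\ell(t)=m\left\lceil\lambda^{-1}\ln(64t^3/q^3)\right\rceil .$$
Here $c$ is a sufficiently large absolute integer constant. Note that $\ln(1/\lambda)=O(n^3\ln(1/q))$ and $\ell(t_1)\ge t_0$.

A *$\kappa$-model* is a distribution and a family of POMDP matrices on $n$ states, all of whose entries lie in $\{0\}\cup[\kappa,1]$.

Let $\beta_0=q/(\ell(t_1)+1)$. An expert consists of two states $y_0,y_1$ and matrices $\tilde M_z$. Each matrix entry is either $0$ or $e^{-i\beta_0}$ for an integer $0\le i\le\lceil\ln(1/q)/\beta_0\rceil$. The two states are guesses for $x_0$ and $x_{t_0}$. For $t\ge t_0$, let $U_t$ be the support of $y_1\tilde M_{z_{t_0+1}\cdots z_t}$.

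At history $h_t$, the expert selects a time $s$, a distribution $\mu'$ and matrices $M'$. It forecasts
$$f(o|h_t,a)\ \propto\ \mu'M'_{z_{s+1}\cdots z_t}M'_{(a,o)}\mathbf 1. \tag{1}$$
The selection depends on $t$.

- If $t<t_0$, then $s=0$, $\mu'=y_0$ and $M'=\tilde M$.
- If $t_0\le t\le t_1$, then $s=\max\{t_0,t-\ell(t_1)\}$, $\mu'$ is uniform on $U_s$, and $M'=\tilde M$.
- If $t>t_1$, then $s=t-\ell(t)$. Let $J$ be the set of integers $i\in[t/4,\,t/2-2n]$ with $U_i=U_s$. For each word $v$ of length at most $2n$, compute
$$\hat p(v)=\frac1{|J|}\sum_{i\in J}\frac{\mathbb 1\{z_{i+1}\cdots z_{i+|v|}=v\}}{\pi(v|h_i)}, \tag{2}$$
where $\pi(v|h_i)$ is the product of the acting policy's probabilities along $v$ after $h_i$. Then $(\mu',M')$ is any $\kappa$-model with $|\mu'M'_v\mathbf 1-\hat p(v)|\le t^{-1/3}/\kappa$ for all these $v$.

If any step is undefined, the forecast is uniform. A forecast at time $t$ uses action probabilities only at histories of length less than $t/2$.

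The logarithm of the number of experts of type $(n,q)$ is
$$O\big(d\ln(\ell(t_1)/q)\big)=O\big(d^3\ln(1/q)\big). \tag{3}$$
Although $t_1$ is doubly exponential, it enters (3) only through $\ln\ln t_1$.

### 3.2. Combining the experts

Fix $\alpha\in(0,1)$ and let $\tau=\alpha/(4\sqrt{|O|})$. The experts of type $(n,2^{-j})$ share an initial wealth of $2^{-n-j}$ equally, so total wealth is at most 1.

Given a history and an action, let $f_e$ and $W_e$ be the forecast and current wealth of expert $e$. For a distribution $Q$ on $O$, define
$$g_e(Q)=\frac18\Big(1-\frac{\tau}{\|f_e-Q\|_2}\Big)_+(f_e-Q),\qquad G(Q)=\sum_eW_e\,g_e(Q),$$
with $g_e(f_e)=0$. The map $G$ is continuous. By Brouwer's theorem, the map sending $Q$ to the Euclidean projection of $Q+G(Q)$ onto the simplex has a fixed point. The forecaster outputs such a point $\hat P$.

After observation $o$, it multiplies $W_e$ by $1+\xi_e$, where
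$$\xi_e=g_e(\hat P)\cdot(\mathbf 1_o-\hat P)\in[-1/4,1/4]$$
and $\mathbf 1_o$ is the indicator vector of $o$. The fixed-point property gives $G(\hat P)\cdot(\mathbf 1_o-\hat P)\le0$ for every $o$. Hence total wealth never increases.

### 3.3. Choosing actions

Given $\epsilon\in(0,1)$, set
$$H=\lceil B\ln(9B^2/\epsilon)\rceil,\qquad \eta=\frac{\epsilon}{3|A|B^2},\qquad \alpha=\frac{\epsilon}{6B(H+1)}. \tag{4}$$
For $t<H$ the agent acts uniformly at random. Afterwards it treats $\hat P$ as the environment and finds the first action of an optimal $H$-step plan. It takes that action with probability $1-|A|\eta$ and acts uniformly otherwise.

The plan at time $t\ge H$ needs forecasts at times below $t+H$. Those use action probabilities only at times below $(t+H)/2\le t$. The agent and forecaster are therefore defined on all histories by induction, and the agent is $\eta$-exploring.

## 4. Analysis

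**Theorem 1.** *Fix $A$, $O$, $r$, $\gamma$ and $\epsilon\in(0,1)$, and let $H$ be as in (4). In every finite POMDP and for every $\delta\in(0,1)$, with probability at least $1-\delta$ the agent of Section 3 has sample complexity at most*
$$\Big(\frac{2|A|}{\epsilon(1-\gamma)}\Big)^{O(H)}\,n^6|O|^4\,\ln\frac{n|O|}{p\delta}.$$

**Theorem 2.** *Run the forecaster of Section 3.2 in any finite POMDP, under any $\eta$-exploring policy whose past action probabilities it is given. For every $\delta\in(0,1)$, with probability at least $1-\delta$ the number of $\alpha$-errors on the whole run is*
$$O\Big(\frac{|O|d^3}{\alpha^2}\ln\frac{d}{p\eta\alpha\delta}\Big).$$

The analysis proceeds as follows. First, given one old hidden state and the zero pattern of the model, the last $\ell(t)=O(\log t)$ letters almost determine the belief. A rounded model therefore suffices for a very long time. Second, by the time rounding becomes inadequate, the frequencies of short words determine the probabilities of *all* words of length $\ell(t)+1$ to small relative error. One expert is thus accurate forever, and (3) bounds the cost of finding it.

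Throughout, $(n,q)$ is a type in which $n$ is the true number of states and $q\le p\eta$. Under an $\eta$-exploring policy, every possible pair of letter and next state has conditional probability at least $q$. This includes the uniform policy, since $\eta\le1/|A|$.

### 4.1. Forgetting properties of POMDPs

Write $x\xrightarrow{w}y$ if $M_w(x,y)>0$. Fix a closed, strongly connected class $C$ of the graph of possible transitions. All states in this subsection lie in $C$.

- States $x,y$ are *siblings* if $x'\xrightarrow{w}x$ and $x'\xrightarrow{w}y$ for some state $x'$ and word $w$.
- They are *mergeable* if $x\xrightarrow{w}x'$ and $y\xrightarrow{w}x'$ for some $x'$ and $w$.

Either property has a witness of length exactly $m=n^2$: take a shortest path in the graph of pairs and pad it on the side of $x'$. A *sibling set* is a set of pairwise siblings. The states reachable from a sibling set by one fixed word again form a sibling set.

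For distributions $\mu,\nu$, define the overlap under uniform actions by
$$\omega_i(\mu,\nu)=\sum_{|w|=i}|A|^{-i}\min\{\mu[w],\nu[w]\}.$$
It is nonincreasing in $i$. The first lemma is proved in Appendix A.

**Lemma 1.** *If $\mu,\nu$ have disjoint supports and $|\mu[w]-\nu[w]|\le\rho$ for all $|w|<n$, then $\omega_k(\mu,\nu)\ge1/2$.*

Siblings that cannot merge must be distinguishable. Otherwise every recurrence of their split would add to the uncertainty about the final state, which is at most $\log_2 n$ bits.

**Lemma 2.** *Suppose that all pairs $x\in\operatorname{supp}\mu$, $y\in\operatorname{supp}\nu$ are unmergeable siblings. Then $|\mu[w]-\nu[w]|>\rho$ for some $|w|<n$.*

**Proof.** The supports are disjoint. If the conclusion fails, Lemma 1 gives $\omega_k(\mu,\nu)\ge1/2$. Since $\min\{\mu[w],\nu[w]\}\le\sum_{x,y}\min\{x[w],y[w]\}$, with the sum over the two supports, some unmergeable siblings satisfy $\omega_k(x,y)\ge1/(2n^2)$. Let the state $x'$ and the word $v$ of length $m$ witness that they are siblings.

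Run the uniform policy for $k$ steps from the stationary distribution on $C$. This distribution gives every state of $C$ probability at least $q^n/n$. Let $X_0,\dots,X_k$ be the hidden states and $Z$ the word produced. Given $Z$, the hidden states form a Markov chain. Writing $\operatorname{Ent}$ for entropy in bits, we get
$$I(X_{s+m};X_k\mid X_s,Z)=\operatorname{Ent}(X_k\mid X_s,Z)-\operatorname{Ent}(X_k\mid X_{s+m},Z). \tag{5}$$
The sum of (5) over $s=0,m,\dots,k-m$ is at most $\log_2n<n$.

Condition on $X_s=x'$ and on a value of $Z$ whose letters $s+1,\dots,s+m$ spell $v$. The laws of $X_k$ given $X_{s+m}=x$ and given $X_{s+m}=y$ have disjoint supports. One of these supports has conditional probability at most $1/2$. The corresponding law is then at divergence at least one bit from the law of $X_k$. So the conditional mutual information is at least the smaller of the conditional probabilities of $X_{s+m}=x$ and $X_{s+m}=y$.

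Averaging shows that (5) is at least
$$\frac{q^n}{n}\,q^m\,\omega_{k-s-m}(x,y)\ \ge\ \frac{q^{2m}}{2n^3}.$$
There are $k/m=2n^4q^{-2m}$ terms, so their sum is at least $n$. This is a contradiction. □

For a signed vector $b$ with positive and negative parts $b^+,b^-$, define
$$\Psi(b)=\sqrt{\|b^+\|_1\|b^-\|_1}.$$
This potential decreases on average both when opposite signs merge and when observations tell them apart.

**Lemma 3.** *Let $b$ be supported on a sibling set, let $\pi$ be $\eta$-exploring, and let $\ell$ be a multiple of $m$. Then*
$$\sum_{|w|=\ell}\pi(w)\Psi(bM_w)\le e^{-\lambda\ell/m}\,\Psi(b).$$

**Proof.** The hypotheses are preserved after any word, so it suffices to obtain the factor $1-\lambda$ for $\ell=m$. We may assume $\Psi(b)>0$. Write $b=u\mu-u'\nu$, where $\mu,\nu$ are distributions with disjoint supports. By symmetry, assume $0<u\le u'$. For every word,
$$\|(bM_w)^+\|_1\le u\,\mu[w],\qquad \|(bM_w)^-\|_1\le u'\nu[w]. \tag{6}$$
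Let $\zeta=\rho/(4n)$. There are two cases.

First, suppose that some mergeable $x,y$ have $\mu(x),\nu(y)\ge\zeta$. Along a merging word of length $m$, a mass of at least $u\zeta p^m$ cancels at the common endpoint. Hence
$$\sum_w\pi(w)\|(bM_w)^+\|_1\le u(1-\zeta q^m).$$
The corresponding sum for the negative part is at most $u'$. Cauchy–Schwarz gives the factor $\sqrt{1-\zeta q^m}\le1-\lambda$.

Otherwise, delete the entries of $\mu$ and $\nu$ below $\zeta$ and renormalize. This changes each $\mu[w]$ and $\nu[w]$ by at most $n\zeta=\rho/4$, and Lemma 2 applies to the results. So $|\mu[w]-\nu[w]|\ge\rho/2$ for some $|w|<n$. Under $\pi$, the laws of $m$ letters from $\mu$ and from $\nu$ are therefore at total variation distance at least $q^n\rho/2$. It follows that
$$\sum_w\pi(w)\sqrt{\mu[w]\nu[w]}\le\sqrt{1-q^{2n}\rho^2/4}\le1-\lambda,$$
and (6) completes the proof. □

**Proposition 1** (Stability among siblings). *Let $\mu$ be a distribution on a sibling set, with $\mu(x)>0$. Let $\ell$ be a multiple of $m$, and generate a word $w$ of length $\ell$ from hidden state $x$ under any $\eta$-exploring policy. Then*
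$$\Pr\big(\|\langle xM_w\rangle-\langle\mu M_w\rangle\|_1>q\big)\le\frac{32\,e^{-\lambda\ell/m}}{q^2\sqrt{\mu(x)}}.$$

**Proof.** Take a word in the event with $x[w]>0$, and put $L=x[w]/\mu[w]\le1/\mu(x)$. For $u\in[(1-q/4)L,\,L]$, consider
$$(x-u\mu)M_w=x[w]\big(\langle xM_w\rangle-(u/L)\langle\mu M_w\rangle\big).$$
Its positive and negative parts each have mass at least $x[w]q/4$. Therefore
$$\int_0^{1/\mu(x)}\Psi\big((x-u\mu)M_w\big)\frac{du}{u}\ \ge\ \frac{q^2}{16}\,x[w].$$
Multiply by $\pi(w)$ and sum over the event. By Lemma 3 and $\Psi(x-u\mu)\le\sqrt u$, the left side sums to at most $2e^{-\lambda\ell/m}/\sqrt{\mu(x)}$. □

### 4.2. An expert that is always accurate

The next lemma turns additive accuracy on short words into relative accuracy on long words, however improbable they are. It does not require the parameters to be identifiable. Its proof is in Appendix A.

**Lemma 4.** *There is $E=n^{O(d^2)}$ with the following property. Let $1/\kappa$ and $1/\beta$ be integers, both at least 2. Suppose that two $\kappa$-models satisfy*
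$$|\mu M_v\mathbf 1-\mu'M'_v\mathbf 1|\le(\kappa\beta)^E\qquad\text{for all }|v|\le2n.$$
*Then, for every word $w$, each of $\mu M_w\mathbf 1$ and $\mu'M'_w\mathbf 1$ is at most $e^{2\beta(|w|+1)}$ times the other.*

Consider an observer who sees the history, is told $x_0$ at time 0, and is told $x_{t_0}$ at time $t_0$. Let $\phi_t$ be this observer's belief, and let $P^\circ_t(o|a)=\phi_t[(a,o)]$.

The *correct expert* of type $(n,q)$ has $y_0=x_0$ and $y_1=x_{t_0}$. Its matrices are obtained by rounding the positive entries of $M$ down to the grid. Its forecasts before $t_0$ do not depend on $y_1$, so they are adapted to the observer's information.

**Lemma 5.** *With probability at least $1-3q$, the correct expert satisfies $\|f(\cdot|h_t,a)-P_t^\circ(\cdot|a)\|_1\le4q$ for all $t$ and $a$.*

**Proof.** We use several inequalities that hold for large $t$. Each follows from a condition of the form $\ln t\ge n^{O(d^2)}(\ln(1/q)+\ln\ln t)$, so all hold for $t\ge t_1$ when $c$ is large enough. Two of them are $\ell(t)\le t/2$ and $1/\kappa\le t$.

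*Entering a closed class.* From any state, a closed class is reached within $n$ steps with probability at least $q^n$. So $x_{t_0}$ lies in a closed class, except with probability $e^{-1/q}\le q$. On this event, $U_t$ is a sibling set for every $t\ge t_0$. It is the support of $\phi_t$, and it contains $x_t$.

*Comparison with an exact model, $t\le t_1$.* Put $\mu=\mu'$. The product in (1) has at most $\ell(t_1)+1$ matrices. Hence the forecast is within a factor $e^{\pm q}$ of the one computed from $(\mu,M)$.

*Comparison with an exact model, $t>t_1$.* Let $\mu$ be the empirical distribution of the hidden states $(x_i)_{i\in J}$.

The pairs $(x_i,U_i)$ move on a fixed graph with at most $N$ vertices, and each outgoing edge has conditional probability at least $q$. Any reachable vertex is thus visited in a block of $N$ steps with probability at least $q^N$. Each of the intervals $[t_0,t/4]$ and $[t/4,t/2-2n]$ contains at least $t/(5N)$ blocks.

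By the Chernoff bound, the pair enters a closed class in the first interval and visits each vertex of that class at least $\kappa t$ times in the second, except with probability
$$(N+1)\exp\big(-q^Nt/(40N)\big)\le q/t^2 .$$
On this event $|J|\ge\kappa t$, $\mu(x_s)\ge\kappa$, and $(\mu,M)$ is a $\kappa$-model.

Given everything up to time $i$, including hidden states, the summand in (2) has mean $x_i[v]$. It lies in $[0,q^{-2n}]$. Fix a set $U$ and a word $v$, and sum the centered terms over $i\in[t/4,t/2-2n]$ with $U_i=U$. Apply Azuma's inequality to each residue class modulo $2n$. The sum exceeds $t^{2/3}$ in absolute value with probability at most
$$4n\exp\big(-t^{1/3}q^{4n}/(8n^2)\big).$$
A union bound over $U$ and $v$ leaves this below $q/t^2$.

Outside these two failure events, $|\hat p(v)-\mu[v]|\le t^{-1/3}/\kappa$ for all $|v|\le2n$. The expert therefore finds a model. With $\beta=q/(4\ell(t)+8)$, that model differs from $(\mu,M)$ on these words by at most
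$$2t^{-1/3}/\kappa\le(\kappa\beta)^E.$$
By Lemma 4, its forecast is again within a factor $e^{\pm q}$ of the one computed from $(\mu,M)$. The failure probabilities sum to at most $q$ over $t>t_1$.

*Forgetting.* In both cases, the expert is within $e^q-1\le2q$ in $L_1$ of the forecast from the belief $\langle\mu M_w\rangle$, where $w=z_{s+1}\cdots z_t$. If $s\in\{0,t_0\}$, this belief is $\phi_t$.

Otherwise $|w|=\ell(t')$, where $t'=\max\{t,t_1\}$. Both $\mu$ and $\phi_s$ are supported in $U_s$ and are determined by the full past at time $s$. Condition on that past and apply Proposition 1 to each of them, with $x=x_s$. For $\mu$ we use it on the event $\mu(x_s)\ge\kappa$. For $\phi_s$ we use $\mathbb E[\phi_s(x_s)^{-1/2}]\le\sqrt n$.

Since $\phi_t=\langle\phi_sM_w\rangle$, we obtain $\|\phi_t-\langle\mu M_w\rangle\|_1\le2q$, with additional failure probability at most
$$\frac{32}{q^2}\big(\kappa^{-1/2}+\sqrt n\big)\frac{q^3}{64t'^3}\le\frac q{t'^2}.$$
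These probabilities sum to at most $q$ over $t$. The triangle inequality completes the proof. □

### 4.3. The number of forecast errors

We repeatedly use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $1/q$ with probability at most $q$.

**Proof of Theorem 2.** Let $q$ be the largest power of $1/2$ that is at most $\min\{p\eta,1/d,\tau/4,\delta/8\}$. Let $f_t,g_t,\xi_t$ be the correct expert's quantities for the action actually taken at $h_t$.

Suppose that $\|f_t-P_t^\circ\|_1\le4q\le\tau$. Conditioned on the observer's information and the action,
$$\mathbb E\,\xi_t=g_t\cdot(P^\circ_t-\hat P_t)\ge\|g_t\|_2\big(\|f_t-\hat P_t\|_2-\tau\big)=8\|g_t\|_2^2 .$$
Also $\xi_t^2\le2\|g_t\|_2^2$. Since $1/(1+\xi)\le1-\xi+2\xi^2$ for $|\xi|\le1/4$,
$$\mathbb E\frac1{1+\xi_t}\le e^{-4\|g_t\|_2^2}.$$
Thus the running product of $e^{4\|g_t\|_2^2}/(1+\xi_t)$, stopped before the expert's first inaccuracy, is a supermartingale.

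Let $W_0$ be the expert's initial wealth. Total wealth is at most 1, so the running product of $1+\xi_t$ is at most $1/W_0$. By Lemma 5, Ville's inequality and (3), with probability at least $1-4q$,
$$4\sum_t\|g_t\|_2^2\le\ln\frac1{qW_0}=O\big(d^3\ln(1/q)\big). \tag{7}$$
If $\|f_t-\hat P_t\|_1>\alpha/2$, then $\|g_t\|_2>\tau/8$. By (7), this happens $O(|O|d^3\alpha^{-2}\ln(1/q))$ times.

It remains to compare $P_t^\circ$ with the true law $P_t$ given the history alone. Consider the segment before $t_0$ and the segment from $t_0$ onwards. Let $s$ be the start of a segment, and let $b_s$ be the belief given $h_s$.

With probability at least $1-q$, we have $b_s(x_s)\ge q/n$. Within the segment, the running product of $P_t(o_{t+1})/P_t^\circ(o_{t+1})$ has the form $b_s[w]/x_s[w]$, which is at least $b_s(x_s)$. Moreover, the running product of
$$\sqrt{P_t(o_{t+1})/P_t^\circ(o_{t+1})}\;\exp\big(\|P_t-P_t^\circ\|_1^2/8\big)$$
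is a supermartingale for the observer, by the standard bound of the Hellinger affinity in terms of total variation.

Apply Ville's inequality to both segments. With probability at least $1-4q$, we get $\sum_t\|P_t-P^\circ_t\|_1^2=O(\ln(1/q))$. So $\|P_t-P^\circ_t\|_1>\alpha/4$ only $O(\alpha^{-2}\ln(1/q))$ times.

At all other times, $\|\hat P_t-P_t\|_1\le\alpha/2+4q+\alpha/4\le\alpha$. The total failure probability is at most $8q\le\delta$. □

**Corollary 1.** *For each finite alphabet there is one forecaster such that $\|\hat P_t-P_t\|_1\to0$ almost surely for every finite hidden Markov model on that alphabet.*

**Proof.** Take $|A|=1$, and let $\hat P^{(j)}$ be the forecaster with $\alpha=2^{-j}$. It does not depend on $\delta$, so it makes finitely many errors almost surely.

At time $t\ge1$, use the largest $i\le t$ such that $\|\hat P_t^{(i)}-\hat P_t^{(j)}\|_1\le2^{1-j}$ for all $j\le i$. Each fixed $j$ eventually always qualifies. From some time on, the error is therefore at most $3\cdot2^{-j}$. □

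### 4.4. Sample complexity of the agent

**Proof of Theorem 1.** Call $h_t$ *exposed* if some policy started there meets an $\alpha$-error within $H$ steps with probability greater than $\alpha$. Write $\hat V$ for values in the environment defined by $\hat P$.

Suppose that $t\ge H$ and $h_t$ is not exposed. Coupling the two environments for $H$ steps gives, for every policy $\pi$,
$$|V^\pi(h_t)-\hat V^\pi(h_t)|\le B\big((H+1)\alpha+\gamma^H\big).$$
In the environment $\hat P$, the agent's action has expected optimality gap at most $B(\gamma^H+|A|\eta)$ at every history of length at least $H$. Summing the discounted gaps gives $\hat V^*(h_t)-\hat V^{\mathcal A}(h_t)\le B^2(\gamma^H+|A|\eta)$. By (4),
$$V^*(h_t)-V^{\mathcal A}(h_t)\le2B(H+1)\alpha+3B^2\gamma^H+B^2|A|\eta\le\epsilon .$$
So every mistake after the first $H$ steps occurs at an exposed history.

At an exposed history, the agent itself meets an error within $H$ steps with probability at least $\alpha\eta^H$. Let $Y_t$ indicate that it does. Within one residue class of $t$ modulo $H$, these windows are disjoint, and the running product of $2^{-Y_t}e^{\alpha\eta^H/2}$ over exposed times is a supermartingale.

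Let $K$ be the bound of Theorem 2 at confidence $\delta/2$. Apply Ville's inequality to each residue class. With probability at least $1-\delta$, the number of mistakes is at most
$$H+\frac{2H\,(K+\ln(2H/\delta))}{\alpha\eta^H}.$$
Substituting (4) and $d=n^2|A||O|$ gives the theorem. □

### 4.5. Discussion

The hidden states supplied to the observer are only a device of the analysis. Guessing them costs $2\ln n$ in (3), and the agent is never told them.

Exponential dependence on the horizon already occurs in episodic POMDPs [13]. We do not claim that our horizon factor or the degree of our polynomial is optimal.

## 5. Lower bounds & average loss

We use one standard fact twice. If an event has probability $a$ under a law $Q$ and probability $b$ under $Q'$, then
$$a\ln(1/b)\le\operatorname{KL}(Q\|Q')+\ln2. \tag{8}$$

### 5.1. Dependence on the smallest probability

**Theorem 3.** *There is an absolute constant $c'$ with the following property. Let $\gamma\in[0,1)$, $\epsilon<1/10$, and let $K\ge1$ be an integer. Every agent makes more than $K$ mistakes, with probability greater than $1/10$, in some POMDP with $n=|A|=|O|=2$ and $p\ge2^{-2^{c'K}}$.*

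**Proof.** For $u\in[0,1/2]$, the POMDP $\mathcal L_u$ has a low and a high state. They emit 1 with probability $1/3$ and $2/3$, respectively, and otherwise emit 0. After a 1, the state is unchanged. Initially and after each 0, the state is high with probability $u$. An action is a guess of the next observation. It earns 1 if correct and has no other effect.

Because actions have no other effect, $V^*-V^{\mathcal A}$ is at least the expected loss on the next guess. Say that the agent *raises an alarm* when it guesses 1 with probability at least $1/2$. In $\mathcal L_0$, an alarm costs at least $1/6$ and is a mistake.

Let $u_j=2^{2-j}$ for $j\ge3$. In $\mathcal L_{u_j}$, after $j$ consecutive ones the odds of the high state are at least 4. The next observation is then 1 with probability at least $3/5$. Not raising an alarm costs at least $1/10$ and is a mistake.

Cut the observations after each 0 into independent *runs*. A run with exactly $i$ ones has probability at most $3^{-i}$ in $\mathcal L_0$. Its likelihood ratio for $\mathcal L_{u_j}$ against $\mathcal L_0$ is $1-u_j+u_j2^{i-1}$. The function $x\ln x-x+1$ is at most $(x-1)^2$, and is at most $x\ln x$ for $x\ge1$. The divergence per run is therefore at most
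$$\sum_{i\le j}3^{-i}4^{i+2-j}+\sum_{i>j}3^{-i}(i+2-j)2^{i+2-j}\le C_03^{-j} \tag{9}$$
for an absolute constant $C_0$.

Put $L=200K$, and let $g\ge3$ be the least integer with $C_0L3^{-g}\le1/200$. Set
$$a=e^{-2C_0L}/4,\qquad R=\lceil7(K+2)/a\rceil.$$
For $i=1,\dots,R$, *stage $i$* consists of the runs numbered in $(L3^{(i-1)g},L3^{ig}]$.

Suppose that the agent makes at most $K$ mistakes with probability at least $0.9$ in each $\mathcal L_{u_{ig}}$. In that POMDP, the number of runs in stage $i$ with at least $ig$ ones is binomial with mean at least $100K$. By Chebyshev's inequality, it exceeds $K$ with probability at least $0.95$. So stage $i$ contains an alarm with probability at least $0.85$.

Let $b_i$ be the conditional probability of this event in $\mathcal L_{u_{ig}}$, given the history before the stage. Let $a_i$ be the same conditional probability in $\mathcal L_0$. By Markov's inequality, $b_i\ge1/2$ with probability at least $0.7$ in $\mathcal L_{u_{ig}}$.

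By (9) and Pinsker's inequality, the two laws of the history before the stage are within total variation distance $0.05$. Hence $b_i\ge1/2$ with probability at least $0.65$ in $\mathcal L_0$. The conditional divergence of the stage is at most $C_0L$, so (8) shows that $b_i\ge1/2$ implies $a_i\ge a$.

Now work in $\mathcal L_0$. The expected fraction of stages with $a_i\ge a$ is at least $0.65$. Thus $\sum_ia_i\ge0.3aR$ with probability at least $1/2$.

If $Y_i$ indicates an alarm in stage $i$, the running product of $2^{-Y_i}e^{a_i/2}$ is a supermartingale. Consequently,
$$\Pr\Big(\sum_iY_i\le K,\ \sum_ia_i\ge0.3aR\Big)\le2^Ke^{-0.15aR}\le1/4 .$$
The agent therefore makes more than $K$ mistakes in $\mathcal L_0$ with probability at least $1/4$. Every POMDP used has $p\ge2^{-Rg}$, and $Rg=2^{O(K)}$. □

### 5.2. Deterministic agents

**Theorem 4.** *For every $\gamma\in[0,1)$ there is $\delta>0$ such that the following holds for all $\epsilon<(1-\gamma)/8$ and all $K$. Every deterministic agent makes more than $K$ mistakes, with probability greater than $\delta$, in some POMDP with $n=|O|=2$, $|A|=3$ and $p\ge1/4$.*

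**Proof.** For $\theta\in[0,1/2]$, the POMDP $\mathcal D_\theta$ has a hidden sign $x$, initially uniform. *Waiting* earns $3/4$, keeps the sign, and emits a $\pm1$ observation with mean $\theta x$. The other two actions *bet* on the sign. A bet reveals the sign, earns 1 if correct and 0 otherwise, and then redraws the sign uniformly.

In $\mathcal D_0$, every bet costs $1/4$ and is a mistake. Suppose that the agent makes at most $K$ mistakes there with probability at least $1-\delta$. Then there is a time $s$ after which it bets with total probability at most $2\delta$.

Take $T$ large and $\theta=6\sqrt{B/T}$. The divergence of $\mathcal D_\theta$ from $\mathcal D_0$ over $T$ steps is at most $T\theta^2=36B$. By (8), if $\delta$ is small enough in terms of $B$, the agent bets during $(s,T]$ in $\mathcal D_\theta$ with probability at most $1/4$.

While the agent waits, observations are independent with mean $\theta x$. Chebyshev's inequality shows that, with probability at least $1/2$, it waits throughout $(s,T]$ and the observations in $(s,T-K-1]$ sum to at least $\theta T/2$ in absolute value.

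On this event, consider the last $K+1$ decisions. The sum of the observations since the last bet, or since the start, has absolute value at least $\theta T/2-s-K\ge\theta T/3$. The log-odds of the likelier sign are thus at least $2\theta^2T/3=24B$.

Let $v\ge3B/4$ be the optimal value of the uniform belief. The Bellman operator preserves the upper bound $1+\gamma v$, so every belief has value at most $1+\gamma v$. At each of these decisions, betting beats waiting by at least
$$(1-e^{-24B}+\gamma v)-\big(3/4+\gamma(1+\gamma v)\big)\ \ge\ \frac{1-\gamma}4-e^{-24B}\ >\ \epsilon .$$
All $K+1$ decisions are mistakes. □

### 5.3. Separation from average loss

The next statement uses the classical Laplace mixture. Together with Theorem 3, it shows that a class can be uniformly learnable in expected average loss and yet admit no uniform bound on sample complexity.

**Proposition 2.** *Fix $n,A,O,r,\gamma$ and $\epsilon\in(0,1)$. There are an agent and a time $T_*$ such that, in every $n$-state POMDP, the expected average loss is at most $2\epsilon$ for all $T\ge T_*$.*

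**Proof.** Use the action rule of Section 3.3 with a Bayesian forecaster. Its prior is uniform on the initial state and, independently, on the outcome distribution of each state-action pair.

This mixture gives each hidden path with its $T$ letters at least $(T+1)^{-d}/n$ times its true probability. Summing over hidden paths shows that the expected cumulative divergence of its forecasts is at most $d\ln(T+1)+\ln n$. By Pinsker's inequality, it makes $O(d\alpha^{-2}\ln T)$ errors in expectation by time $T$.

As in Section 4.4, the expected number of mistakes by time $T$ is then $O(Hd\alpha^{-3}\eta^{-H}\ln(T+H))$. The expected average loss is at most $\epsilon+B^2/T$ plus $B/T$ times this number. The resulting bound tends to $\epsilon$ and does not involve $p$. □

## 6. Conclusion

Every finite POMDP can be learned from one trajectory with finitely many $\epsilon$-suboptimal timesteps. For a fixed discount factor and accuracy, their number is polynomial in the size of the POMDP and logarithmic in $1/p$. A uniform bound of this kind requires both randomization and some dependence on $p$.

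The exact dependence on $p$ remains open. For fixed values of the other parameters, with $\epsilon<1/10$ and $\delta\le1/10$, we have placed it between $\log\log(1/p)$ and $\log(1/p)$.

## Appendix A. Proofs

**Proof of Lemma 1.** Let $b=\mu-\nu$, so that $\|b\|_1=2$ and $\|b\|_2\ge2/\sqrt n$. Put $\sigma=1/(5kn|O|)$ and $R=2n/\sigma$, so that $\rho=R^{-n}$.

We build an almost invariant subspace $S$. Start with $u_1=b/\|b\|_2$. Whenever some $u_iM_z$ has Euclidean distance greater than $\sigma$ from the current span, append its normalized residual. This produces an orthonormal basis of at most $n$ vectors.

We claim that when there are $j$ basis vectors, each satisfies
$$|u_i[w]|\le\tfrac12\sqrt n\,\rho R^{j-1}\qquad\text{for }|w|\le n-j.$$
For $j=1$ this follows from the hypothesis. A new vector has the form $(u_iM_z-\sum_lc_lu_l)/\sigma'$, where $\sigma'>\sigma$ and $\sum_l|c_l|\le\sqrt n\|u_iM_z\|_2\le n$. So the bound grows by a factor of at most $(n+1)/\sigma\le R$, which proves the claim.

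At termination, every $v\in S$ therefore satisfies
$$|v\mathbf 1|\le\frac n{2R}\|v\|_1\le\frac15\|v\|_1 .$$
Also, $vM_z$ is within $n\sigma\|v\|_1$ in $L_1$ of its orthogonal projection onto $S$.

Set $v_\emptyset=b$, and let $v_{wz}$ be the projection of $v_wM_z$ onto $S$. Define
$$e_i=\sum_{|w|=i}|A|^{-i}\|bM_w-v_w\|_1.$$
Every vector $v$ satisfies $\sum_z|A|^{-1}\|vM_z\|_1\le\|v\|_1$. Hence $\sum_{|w|=i}|A|^{-i}\|v_w\|_1\le2+e_i$, and
$$e_{i+1}\le e_i+|O|n\sigma(2+e_i).$$
It follows that $2+e_k\le2e^{1/5}$, so $e_k\le1/2$. Finally,
$$\sum_{|w|=k}|A|^{-k}|b[w]|\le e_k+(2+e_k)/5\le1 .$$
The left side equals $2(1-\omega_k(\mu,\nu))$. □

**Proof of Lemma 4.** We use effective quantifier elimination over the reals [2; 3, Theorem 14.16] in the following form. Consider a formula with one free variable and two quantifier blocks of at most $D$ variables each. Suppose its polynomials have degree at most $\Delta\ge2$ and integer coefficients of at most $L$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $L\Delta^{O(D^2)}$ bits.

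Let $\mathcal K$ be the compact set of pairs of $\kappa$-models. A pair has $O(d)$ coordinates. On $\mathcal K$, define
$$F=\sum_{|v|\le2n}(\mu M_v\mathbf 1-\mu'M'_v\mathbf 1)^2,$$
and let $\mathcal Z$ be its zero set. The two models of a pair in $\mathcal Z$ agree on every word. Indeed, the spans in $\mathbb R^{2n}$ of the vectors $(\mu M_v,\mu'M'_v)$ with $|v|\le i$ stabilize by $i=2n$.

Call a pair *near* if some pair in $\mathcal Z$ differs from it by less than $\kappa\beta$ in every coordinate. Corresponding coordinates are then either both zero or within a factor $1+\beta$ of each other. The quantity $\mu M_w\mathbf 1$ is a sum of products of $|w|+1$ coordinates. Passing to the pair in $\mathcal Z$ and back shows that every near pair satisfies the conclusion of the lemma.

The remaining pairs form a compact set on which $F>0$. If this set is empty, we are done. Otherwise, let $F_*>0$ be the minimum of $F$ on it. The half-line $[F_*,\infty)$ consists of the numbers $y$ satisfying
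$$\exists\,\xi\in\mathcal K\ \ \forall\,\xi'\in\mathcal Z:\qquad F(\xi)\le y\ \text{ and }\ \|\xi-\xi'\|_\infty\ge\kappa\beta .$$
This formula has $D=O(d)$, $\Delta=O(n)$ and $L=O(n\ln d+\ln(1/(\kappa\beta)))$.

Eliminate its quantifiers. The endpoint $F_*$ must be a root of one of the nonzero output polynomials, since otherwise all their signs would be constant near it. By Cauchy's bound on nonzero roots of integer polynomials,
$$F_*\ge2^{-Ln^{O(d^2)}}\ge(\kappa\beta)^{n^{O(d^2)}}.$$

The hypothesis gives $F\le d^{O(n)}(\kappa\beta)^{2E}$. This is less than $F_*$ for a suitable $E=n^{O(d^2)}$, so the given pair is near. □
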